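\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[title]{appendix}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cG}{\mathcal G}
\allowdisplaybreaks

\title{Lower bounds on the type II error of energy and kernel tests\\ for two censored samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matabuena and Madrid Padilla compare two right censored samples through the energy distance or the maximum mean discrepancy between normalized Kaplan--Meier estimates. We ask how fast the type II error of these $V$-statistic tests can vanish at a fixed alternative with a common censoring law. Suppose that follow-up ends, with survivors, at a time where the censoring survival function vanishes to order $b$. For regular alternatives near the null and small levels (5\% in a balanced trial is covered), the error is at least of order $n^{-1/b}$, whatever valid critical value is computed from the pooled sample. Permutation calibration attains this order when the population distance is positive. Uniform censoring thus gives $1/n$, whereas the rate for complete data is exponential. If lifetimes and censoring times are unbounded, no such calibration at a level below $1/e$ makes the energy test exponentially consistent. For exponential data we find the exact stretched exponential order of the permutation test. Finally, we compare the best rates of tests valid under arbitrary censoring with those of tests valid only under equal censoring. When censoring is in fact equal, the worst-case Hodges--Lehmann efficiency of the former is exactly the smaller allocation fraction. Their worst-case Chernoff efficiency over all allocations is exactly $1/2$.
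\end{abstract}

\section{Introduction}

Clinical trials often have to decide from right censored data whether two treatments lead to the same survival distribution. The log-rank test can miss differences when hazards cross, and this has created a demand for omnibus procedures. Matabuena and Madrid Padilla \cite{MMP} build such procedures by inserting Kaplan--Meier weights into the energy distance \cite{SR} and the maximum mean discrepancy (MMD) \cite{Gretton}, and they calibrate them by permutation. Their main theorem concerns consistency.

The natural improvement of a consistency theorem is a rate. For complete data, Zhu, Chen, Chen and Yang \cite{Zhu} proved that the type II error of MMD tests with bounded continuous characteristic kernels decays exponentially, with the largest exponent that any test can have. Ramdas \cite{Ramdas} studies optimal exponents for tests based on betting, again for complete data. One might hope that Kaplan--Meier weights preserve at least the exponential decay.

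There are warnings in the literature. Fern\'andez and Rivera \cite{FR1,FR2} point out that Kaplan--Meier $V$-statistics are unreliable under heavy censoring. Kim, Balakrishnan and Wasserman \cite{KBW} show that contamination by outliers can destroy the power of the energy test. Neither gives the rate at a fixed censored alternative. We show that censoring makes influential outliers cheap: at a subexponential cost in probability, one subject acquires a large Kaplan--Meier weight and pushes the critical value above the observed statistic.

A second question comes from the calibration. Permutation tests are exact when both groups have the same censoring law, while Kaplan--Meier weights are meant to make that assumption unnecessary. In local asymptotics the assumption can be removed from rank tests at no cost, by studentization \cite{Neuhaus}. We show that for error exponents its removal does have a cost, and we give sharp bounds on that cost.

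\subsection{Summary of results}\label{sec:summary}

Subject $i\le n_j$ of group $j\in\{0,1\}$ has a lifetime $T_{j,i}\sim P_j$ and a censoring time $C_{j,i}\sim Q_j$. All these variables are independent, nonnegative and continuous, and we identify laws with their distribution functions. We observe $X_{j,i}=\min(T_{j,i},C_{j,i})$ and $\delta_{j,i}=1\{T_{j,i}\le C_{j,i}\}$. The law of this pair on $\cZ=[0,\infty)\times\{0,1\}$ is denoted by $L_j$. Throughout, $n=n_0+n_1\to\infty$ and $n_j/n\to\pi_j\in(0,1)$. We consider two null hypotheses,
\[
H_0:\ P_0=P_1,\qquad\qquad H_0^{=}:\ P_0=P_1\ \text{ and }\ Q_0=Q_1 .
\]
A test has level $a$ for a null hypothesis if its rejection probability is at most $a$ under each member of that hypothesis, at the given sample sizes. Our lower bounds use only members with bounded support, so moment conditions such as those of \cite{MMP} do not affect them. We write $\beta_n$ for the type II error at a fixed alternative.

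For alternatives with $Q_0=Q_1=Q$ we prove the following.
\begin{itemize}
\item Let $1-Q(t)\asymp(\tau-t)^b$ on $[0,\tau]$, and let the lifetime laws have mass beyond $\tau$ and densities bounded above and below on $[0,\tau]$. Near the null and at small levels, the energy, Gaussian and Laplacian $V$-statistic tests have $\beta_n\gtrsim n^{-1/b}$ for every valid calibration based on the pooled sample. Permutation attains this order if the population distance is positive (Theorem \ref{thm:finite}).
\item If $P_0,P_1,Q$ have unbounded support and the level is below $1/e$, the energy test has error exponent zero for every such calibration. For exponential laws, the permutation $V$-statistic test has $-\log\beta_n\asymp n^\kappa$ with an explicit $\kappa<1$ (Theorem \ref{thm:infinite}).
\item At a fixed level, requiring validity under $H_0$ instead of $H_0^=$ multiplies the best possible exponent by a factor in $[\min(\pi_0,\pi_1),1]$, and the lower end is attained. When the level also decays exponentially, we find the best constant that holds for all allocations (Theorem \ref{thm:price}).
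\end{itemize}

\subsection{Outline}

Section \ref{sec:background} recalls error exponents. Section \ref{sec:method} defines the statistics, their calibrations and a benchmark test. The results are stated in Section \ref{sec:theory} and illustrated in Section \ref{sec:example}, and Section \ref{sec:final} discusses their scope. All proofs are in the appendices.

\section{Background on error exponents}\label{sec:background}

A sequence of tests is exponentially consistent if $\liminf -n^{-1}\log\beta_n>0$. To treat both errors at once, fix $a\in(0,1)$ and $\theta\in(0,1]$. Given a null hypothesis and an alternative, call $s>0$ \emph{attainable} if, for all large $n$, some test has
\begin{equation}\label{eq:attain}
\text{level }\ a\,e^{-(1-\theta)sn}\qquad\text{and}\qquad \beta_n\le e^{-\theta sn}.
\end{equation}
The sample size needed to reach very small error probabilities is inversely proportional to the supremum of the attainable $s$. Ratios of such suprema are therefore relative efficiencies. The case $\theta=1$ is that of Hodges and Lehmann \cite{HL}, and $\theta=1/2$ is that of Chernoff \cite{Chernoff}.

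For complete data and $\theta=1$ the supremum is
\[
\inf_R\{\pi_0\KL(R\|P_0)+\pi_1\KL(R\|P_1)\},
\]
where $\KL$ is the Kullback--Leibler divergence; see \cite{Zhu}. Formulas of this kind go back to Hoeffding \cite{Hoeffding} and Tusn\'ady \cite{Tusnady}.

\section{Methodology}\label{sec:method}

\subsection{Construction of statistics}

Let $W_j$ be the Kaplan--Meier measure of group $j$. Its total mass $|W_j|$ may be less than one, so we set $\hat P_j=W_j/|W_j|$, as in \cite{MMP}. For a map $\Phi$ from $[0,\infty)$ to a Hilbert space, write $\Phi(\mu)=\int\Phi\,d\mu$. Up to constant factors, the $V$-statistics of \cite{MMP} are
\[
V_n=\|\Phi(\hat P_0)-\Phi(\hat P_1)\|^2 ,
\]
with one of the following choices of $\Phi$; see also \cite{Sej}.
\begin{itemize}
\item \emph{Energy distance.} Here $\Phi(0)=0$ and $\|\Phi(x)-\Phi(y)\|^2=|x-y|^\alpha$, with $0<\alpha<2$.
\item \emph{Kernels.} Here $\langle\Phi(x),\Phi(y)\rangle$ is $e^{-(x-y)^2/\sigma^2}$ or $e^{-|x-y|/\sigma}$. Either $\sigma$ is fixed, or $\sigma^2$ is a fixed multiple of the median squared distance between the pooled uncensored times (the median heuristic).
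\end{itemize}
In each case $\Phi(\mu)$ determines $\mu$ among probability laws with two finite moments. The $U$-statistic version of the energy distance, which omits the diagonal terms, is
\begin{equation}\label{eq:U}
U_n=V_n-\frac12\sum_{j=0}^1\frac{q_j}{1-q_j}\iint|x-y|^\alpha\,d\hat P_j(x)\,d\hat P_j(y),
\end{equation}
where $q_j$ is the sum of the squared atoms of $\hat P_j$. A statistic that is undefined for lack of events is set to zero.

\subsection{Permutation tests and other pooled calibrations}

A \emph{pooled calibration} rejects when the statistic exceeds a critical value $c_n$ that depends only on the sample sizes, the unordered pooled sample of pairs $(X,\delta)$, and independent random numbers. The permutation test, which rejects when the permutation $p$-value is at most $a$, is a pooled calibration of level $a$ for $H_0^=$. The definition also covers Monte Carlo permutation, resampling from the pooled data and deterministic thresholds, provided that they have the stated level.

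\subsection{A benchmark test}\label{sec:bench}

Number the subjects from $1$ to $n$ and let $Z_i$ be the group of subject $i$. Let $\hat w(t)$ be the fraction of the risk set at time $t$ that belongs to group $1$. For a bounded function $h$ on $\cZ$, put
\[
M_h=\prod_{i=1}^n\frac{e^{Z_ih(X_i,\delta_i)}}{1-\hat w(X_i)+\hat w(X_i)e^{h(X_i,\delta_i)}} .
\]
For $H_0^=$, let $h_1,h_2,\dots$ list the continuous, compactly supported, piecewise linear functions with rational knots and values. For $H_0$, keep only those that vanish on $\{\delta=0\}$. The benchmark test of level $a'$ rejects when $\sum_k2^{-k}M_{h_k}\ge1/a'$.

Each $M_h$ is a Cox partial likelihood ratio. The use of such ratios and their mixtures as exact tests is due to ter Schure, P\'erez-Ortiz, Ly and Gr\"unwald \cite{Schure}; see also \cite{TM}. We need this test only to show which rates are possible.

\section{Theory}\label{sec:theory}

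We begin with trials of finite duration. Uniform censoring on $[0,\tau]$ corresponds to $b=1$.

\begin{theorem}\label{thm:finite}
Let $V_n$ be any of the statistics of Section \ref{sec:method}, and let $0<a<2e^{-2}\pi_0\pi_1$. Let $Q_0=Q_1=Q$ satisfy $1-Q(t)\asymp(\tau-t)^b$ on $[0,\tau]$, where $b>0$. Let $F$ be a continuous distribution function with $0<F(\tau)<1$. There is $\eta>0$ such that the following holds whenever $P_0,P_1$ have densities bounded away from $0$ and $\infty$ on $[0,\tau]$ and satisfy $\sup_{[0,\tau]}|P_j-F|<\eta$.
\begin{enumerate}
\item[(i)] Every pooled calibration of $V_n$ with level $a$ for $H_0^=$ has $\liminf n^{1/b}\beta_n>0$.
\item[(ii)] If $P_0/P_0(\tau)$ and $P_1/P_1(\tau)$ differ on $[0,\tau]$, the permutation test of level $a$ has $\beta_n\asymp n^{-1/b}$.
\end{enumerate}
\end{theorem}

The level $a=0.05$ is allowed for allocation ratios up to $3:1$. The condition in (ii) says that the population version of $V_n$ is positive. Because of the normalization, this is stronger than requiring $P_0\ne P_1$ on $[0,\tau]$.

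Theorem \ref{thm:finite} uses the fact that some subjects outlive the trial. For the energy distance, exponential consistency also fails when follow-up is unlimited.

\begin{theorem}\label{thm:infinite}
Consider the energy distance with $0<\alpha<2$, and let $Q_0=Q_1=Q$.
\begin{enumerate}
\item[(i)] If $P_0,P_1,Q$ have unbounded support, every pooled calibration of $V_n$ or $U_n$ with level $a<1/e$ for $H_0^=$ has $n^{-1}\log\beta_n\to0$.
\item[(ii)] If $P_0,P_1,Q$ are exponential with rates $\lambda_0<\lambda_1$ and $\gamma>0$, the permutation test based on $V_n$, at any level $a\in(0,1)$, satisfies
\[
-\log\beta_n\asymp n^{\kappa},\qquad \kappa=\frac{2}{2+\alpha(1+\gamma/\lambda_0)} .
\]
\end{enumerate}
\end{theorem}

As $\gamma\downarrow0$, $\kappa$ tends to $2/(2+\alpha)<1$. Without censoring, the same test is exponentially consistent against these lifetimes (Appendix \ref{app:exp}). An arbitrarily small censoring rate therefore changes the order of $\log\beta_n$.

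We turn to arbitrary tests. For a pair $R=(R_0,R_1)$ of probability laws on $\cZ$, set
\[
\bar R=\pi_0R_0+\pi_1R_1,\qquad y_j(t)=R_j(X\ge t),\qquad
w=\frac{\pi_1y_1}{\pi_0y_0+\pi_1y_1},\qquad v=\pi_1\frac{dR_1}{d\bar R}.
\]
Thus $w(t)$ is the share of group $1$ in the risk set, and $v(t,d)$ is its share among the exits of type $d$ at time $t$. With $\kl$ denoting the divergence between Bernoulli laws, define
\[
D(R)=\int_{\delta=1}\kl(v\|w)\,d\bar R,\qquad D^=(R)=\int_{\cZ}\kl(v\|w)\,d\bar R,\qquad H(R)=\sum_j\pi_j\KL(R_j\|L_j),
\]
\[
I(\theta)=\inf\{s\ge0:\ D(R)\le(1-\theta)s\ \text{ and }\ H(R)\le\theta s\ \text{ for some }R\}.
\]
Define $I^=(\theta)$ in the same way with $D^=$ in place of $D$. The next statement adapts Hoeffding's argument and serves as our yardstick.

\begin{proposition}\label{prop:index}
Fix $a\in(0,1)$, $\theta\in(0,1]$ and an alternative. For $H_0$, every $s<I(\theta)$ is attained by the benchmark test, and no $s>I(\theta)$ is attainable. The same holds for $H_0^=$ with $I^=(\theta)$. Both numbers are positive if $P_0$ and $P_1$ differ on the interval where both groups are at risk with positive probability.
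\end{proposition}

The slow rates in Theorems \ref{thm:finite} and \ref{thm:infinite} are thus properties of those tests, and can be avoided even under arbitrary censoring. Our last result measures what is gained by assuming equal censoring.

\begin{theorem}\label{thm:price}
Suppose that the alternative has $Q_0=Q_1$.
\begin{enumerate}
\item[(i)] We have $\min(\pi_0,\pi_1)\,I^=(1)\le I(1)\le I^=(1)$. For each allocation, there is an alternative with $I^=(1)=1$ for which the first inequality is an equality.
\item[(ii)] For $0<\theta<1$ we have $(1-\theta)\,I^=(\theta)\le I(\theta)\le I^=(\theta)$. No constant larger than $1-\theta$ works for all such alternatives and all allocations.
\item[(iii)] For exponential lifetimes with distinct rates and exponential censoring, $I(1)<I^=(1)$ for all censoring rates $\gamma>0$ with at most one exception.
\end{enumerate}
\end{theorem}

In a balanced trial at a fixed level, validity under unequal censoring can thus double the sample size needed for very high power, and it cannot do worse.

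\section{Example}\label{sec:example}

Take $\alpha=1$, exponential lifetimes and exponential censoring. If 10\% of the group with the smaller hazard is censored, Theorem \ref{thm:infinite} gives $-\log\beta_n\asymp n^{9/14}$. With 30\% censoring the order is $n^{7/12}$, and with 50\% it is $n^{1/2}$. The benchmark test has order $n$ in all three cases.

One family of alternatives gives both sharp constants in Theorem \ref{thm:price}. Each mass in Table \ref{tab:ex} is spread uniformly over its interval.

\begin{table}[h]
\centering
\caption{The extremal alternative for $\theta\in(0,1]$.}\label{tab:ex}
\medskip
\begin{tabular}{c|ccccc}
 & $[0,1]$ & $[1,2]$ & $[2,3]$ & $[3,4]$ & $[4,5]$\\ \hline
$P_0$ & $0$ & $0$ & $0$ & $1$ & $0$\\
$P_1$ & $1-e^{\theta-1}$ & $0$ & $e^{\theta-1}$ & $0$ & $0$\\
$Q$ & $0$ & $e^{-\theta}$ & $0$ & $0$ & $1-e^{-\theta}$
\end{tabular}
\end{table}

For $\theta=1$, each subject is censored with probability $1/e$ before any event can occur. A test valid under $H_0$ is defeated when one whole group is censored. A test valid only under $H_0^=$ may reject on that imbalance, and the cheapest way to defeat it is to censor both groups.

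\section{Final remarks}\label{sec:final}

Under the conditions of Theorems \ref{thm:finite} and \ref{thm:infinite}, the consistency theory of \cite{MMP} cannot be strengthened to exponential consistency by changing the pooled calibration. For $V_n$, the proof of Theorem \ref{thm:infinite}(i) also applies unchanged when the largest observation of each group is declared uncensored. These statements concern power close to one, and they do not conflict with the moderate-sample simulations in \cite{MMP}.

We have obtained exact orders only for the $V$-statistics. We also do not know the best constant in Theorem \ref{thm:price}(ii) for a given allocation.

\begin{appendices}
\numberwithin{equation}{section}

\section{Auxiliary results}

Positive constants $c,C$ do not depend on $n$ and may change from line to line. We put $\bar P=\pi_0P_0+\pi_1P_1$. When $Q_0=Q_1=Q$, the law $\pi_0L_0+\pi_1L_1$ is generated by the pair $(\bar P,Q)$.

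\subsection{Kaplan--Meier estimates}

For the pooled sample, $Y(t)$ is the number at risk, $N(t)$ counts events, and $\hat\Lambda=\int dN/Y$ is the Nelson--Aalen estimate. The Kaplan--Meier survival functions of the lifetime and the censoring time are $\hat S$ and $\hat G$. A subscript $j$ refers to group $j$, and a star refers to a uniformly random relabelling of the data.

The product formulas show that $\hat S\le e^{-\hat\Lambda}$ and that the Kaplan--Meier mass of an interval is at most its $\hat\Lambda$-measure. Since there are no ties, they also give
\begin{equation}\label{eq:product}
\hat S_j(t)\hat G_j(t)=Y_j(t+)/n_j .
\end{equation}
We compare laws on $\cZ$ by the uniform distance between their subdistribution functions, and use three standard facts.
\begin{enumerate}
\item[(F1)] Let $L$ be generated by continuous $(P,Q)$, with $L(X>t)>0$. If the empirical law of a sample is close enough to $L$, its Kaplan--Meier distribution function is uniformly close to $P$ on $[0,t]$; see \cite{GJ}.
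\item[(F2)] The empirical law of group $j$ is within any fixed distance of $L_j$ outside an event of exponentially small probability. After relabelling, the empirical law of each group is within $o_P(1)$ of the pooled one, uniformly in the data. Both follow from Hoeffding's inequality, with or without replacement, at finitely many quantiles.
\item[(F3)] If a counting process $N$ has intensity $\iota$ and $f$ is bounded and predictable, then $\exp\{\int_0^tf\,dN-\int_0^t(e^f-1)\iota\,ds\}$ is a supermartingale starting at one; see \cite{ABGK}.
\end{enumerate}

\begin{lemma}\label{lem:perm}
For each $t$ and $j$,
\[
E^*\hat\Lambda_j^*(t,\infty)\le\hat\Lambda(t,\infty),\qquad
E^*W_j^*(t,\infty)\le E^*\big[\hat S_j^*(t)1\{Y_j^*(t+)>0\}\big]\le\hat S(t).
\]
The last inequality also holds with $\hat G$ in place of $\hat S$.
\end{lemma}

\begin{proof}
Reveal the labels in time order. Consider an event with $Y$ subjects at risk, of whom $k\ge1$ are in group $j$. It belongs to group $j$ with probability $k/Y$. So the increment of $\hat\Lambda_j^*$ has conditional mean $1/Y$, and the new factor of $\hat S_j^*$ has conditional mean $1-1/Y$. If $k=0$ the increment is zero. The indicator can only decrease, so induction gives the bounds for $\hat\Lambda_j^*$ and $\hat S_j^*$. The argument for $\hat G_j^*$ is the same. Finally, $W_j^*(t,\infty)$ is at most $\hat S_j^*(t)$ and vanishes if $Y_j^*(t+)=0$.
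\end{proof}

\subsection{Laws described by hazards}\label{app:haz}

Let $B^0,B^1:[0,\infty)\to[0,\infty]$ be continuous, nondecreasing and zero at the origin. They are the \emph{hazards} of the subprobability measure
\[
\nu(dt,d)=e^{-B^0(t)-B^1(t)}\,dB^d(t).
\]
This is the law of $(X,\delta)$ on $\{X<\infty\}$ when $T$ and $C$ have survival functions $e^{-B^1}$ and $e^{-B^0}$. Every atomless probability law $R$ on $\cZ$ has this form, with hazards $dA^d=R(dt,d)/y(t)$, where $y(t)=R(X\ge t)$.

Replace $T$ or $C$ by a uniform variable on $[u,u+1]$ whenever it exceeds $u$. This gives bounded continuous variables and leaves $\nu$ unchanged on $\{X\le u\}$. Letting $u\to\infty$, we see that a test $\varphi$ of level $a$ satisfies
\begin{equation}\label{eq:level}
\int\varphi\,d(\nu_0^{\otimes n_0}\otimes\nu_1^{\otimes n_1})\le a .
\end{equation}
For $H_0$ this holds whenever $\nu_0,\nu_1$ share $B^1$. For $H_0^=$ it holds whenever $\nu_0=\nu_1$.

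\subsection{Transferring a large critical value}

Fix $r\ge1$. Let $R_0,R_1,O_1,\dots,O_r$ be atomless probability laws on $\cZ$, possibly depending on $n$, such that the mass of $R_0\wedge R_1$ is bounded away from zero. Consider two experiments.
\begin{enumerate}
\item[(A)] An ordered list of $r$ distinct subjects is chosen uniformly. They receive independent draws from $O_1,\dots,O_r$, and the others receive independent draws from $\tilde R=(n_0R_0+n_1R_1)/n$.
\item[(B)] The first $r$ subjects of group $1$ receive independent draws from $O_1,\dots,O_r$, and the other subjects of group $j$ receive independent draws from $R_j$.
\end{enumerate}
We call the $r$ special subjects \emph{planted}.

\begin{lemma}\label{lem:transfer}
Suppose that a statistic $V_n$ and a number $x$ satisfy $\liminf\Pr_A(V_n>x)>ae^r$ and $\Pr_B(V_n\le x)\to1$. Then every pooled calibration of level $a$ for $H_0^=$ has $\liminf\Pr_B(\text{accept})>0$.
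\end{lemma}

\begin{proof}
Draw all subjects from the mixture $(1-r/n)\tilde R+n^{-1}\sum_lO_l$. Each $O_l$ is used exactly once with probability tending to $e^{-r}$, and conditionally on this we obtain (A). By \eqref{eq:level}, $\Pr_A(\text{reject})\le ae^r+o(1)$. Hence, for some $\varepsilon>0$ and all large $n$,
\[
\Pr\nolimits_A(c_n>x)\ge\Pr\nolimits_A(V_n>x,\ \text{accept})\ge2\varepsilon .
\]

Write $R_j=\rho R^c+(1-\rho)R_j'$ with probability laws $R^c,R_j'$ and a fixed $\rho\in(0,1)$. Let $k_j$ be the number of draws from $R_j'$. Given $(k_0,k_1)$, the unordered pooled sample has the same law in (A) and (B).

In (A), $(k_0,k_1)$ are two cells of a trinomial vector with $n-r$ trials and cell probabilities $(1-\rho)n_j/n$. In (B), they are independent binomials with $n_0$ and $n_1-r$ trials and success probability $1-\rho$. Choose $C_0$ so that the box $|k_j-(1-\rho)n_j|\le C_0\sqrt n$, $j=0,1$, has probability at least $1-\varepsilon$ in (A). By Stirling's formula, each point of the box has probability at most $C/n$ in (A) and at least $c/n$ in (B). Therefore $\Pr_B(c_n>x)\ge c\varepsilon/C$. Intersecting with $\{V_n\le x\}$ finishes the proof.
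\end{proof}

\section{Rates of the Kaplan--Meier weighted tests}

\subsection{Proof of Theorem \ref{thm:finite}}

Take $\eta$ small enough that $0<P_j(\tau)<1$. The hazard rates of $P_0$, $P_1$ and their mixtures are then bounded on $[0,\tau]$ by some $\bar\lambda$. For $u\in[0,1]$, let $P^{(u)}$ be the normalization of the measure that equals $P$ on $[0,\tau)$ and has an atom of size $u(1-P(\tau))$ at $\tau$.

We first deal with the median heuristic. The limiting law of the pooled uncensored times is proportional to $(1-Q)\,d\bar P$ and has a positive density on $[0,\tau)$. The distance between two independent draws from it therefore has a unique median. So $\sigma$ is close to a constant $\sigma^*$ whenever the pooled empirical law is close to $\pi_0L_0+\pi_1L_1$. Since $(1-Q)\,dF$ is nonzero and atomless, for small $\eta$ the number $\sigma^*$ lies in a compact subset of $(0,\infty)$ that does not depend on $P_0,P_1$. Moreover, $\|\Phi(\mu)-\Phi(\mu')\|$ is jointly continuous in $\sigma$ and in the laws $\mu,\mu'$ on $[0,\tau]$, with the weak topology. All population distances below are evaluated at $\sigma^*$.

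\medskip\noindent\emph{Part (i).}
Choose $t_n$ with $1-Q(t_n)=1/n$, and put $s_n=(t_n+\tau)/2$. Then $\tau-t_n\asymp n^{-1/b}$ and $1-Q(s_n)\asymp1/n$. We apply Lemma \ref{lem:transfer} with $r=2$. Let $R_j=L_j(\cdot\mid X\le t_n)$, let $O_1$ be uniform on $(t_n,s_n]\times\{1\}$, and let $O_2$ be the law of $(C,0)$ given $C>s_n$. Then
\begin{equation}\label{eq:dom}
L_j\ge(1-1/n)R_j+c\,n^{-1-1/b}O_1+c\,n^{-1}O_2 .
\end{equation}
The lower bounds on the densities keep the mass of $R_0\wedge R_1$ away from zero.

We claim that, uniformly on $[0,t_n]$ and in probability, the Kaplan--Meier distribution function of group $j$ converges to $\bar P$ in (A) and to $P_j$ in (B). On $[0,t]$ with $t<\tau$ fixed, this follows from (F1). The mass of $(t,t_n]$ is at most $\hat\Lambda_j(t,t_n]$, which can only increase when the planted subjects are deleted. The joint law of the remaining subjects of the group is at most $(1-1/n)^{-n}\le4$ times that of an ordinary censored sample with hazard rate at most $\bar\lambda$. The expected mass of $(t,t_n]$ is thus at most $4\bar\lambda(\tau-t)$. Letting $t\uparrow\tau$ proves the claim.

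In (A), the planted subjects fall in different groups with probability tending to $2\pi_0\pi_1>ae^2$. The planted event is then the last observation of its group and receives all the remaining mass. On this event $V_n$ converges in probability to
\[
v_A=\|\Phi(\bar P^{(1)})-\Phi(\bar P^{(0)})\|^2 .
\]
In (B), two subjects of group $1$ are at risk at the planted event, so it receives half of the remaining mass. Hence $V_n$ converges in probability to
\[
v_B=\|\Phi(P_1^{(1/2)})-\Phi(P_0^{(0)})\|^2 .
\]
Now
\[
\|\Phi(F^{(u)})-\Phi(F^{(0)})\|=\frac{u(1-F(\tau))}{F(\tau)+u(1-F(\tau))}\,\|\Phi(\tau)-\Phi(F^{(0)})\|
\]
is strictly increasing in $u$. By continuity, and compactness of the range of $\sigma^*$, we have $v_A>v_B$ once $\eta$ is small. Lemma \ref{lem:transfer} applies with any $x\in(v_B,v_A)$.

The test is symmetric in the subjects of each group. Summing over the $n_1(n_1-1)$ positions of the planted subjects and using \eqref{eq:dom}, we obtain
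\[
\beta_n\ge c\,n_1(n_1-1)\,n^{-2-1/b}(1-1/n)^n\Pr\nolimits_B(\text{accept})\ge c\,n^{-1/b}.
\]

\medskip\noindent\emph{Part (ii).}
Only the upper bound remains. Fix $\varepsilon\in(0,1)$ and $t<\tau$ with $4\bar\lambda(\tau-t)\le\varepsilon$. We first show that
\begin{equation}\label{eq:NA}
\Pr\{\hat\Lambda(t,\tau]>\varepsilon\}=O(n^{-1/b}).
\end{equation}
The same proof applies to each $\hat\Lambda_j$. Since $Y(s)$ is a sum of independent Bernoulli variables,
\[
\Pr\{Y(s)\le k\}\le e^kEe^{-Y(s)}\le e^k\exp\{-cn(\tau-s)^b\}.
\]
Fix an integer $k\ge8/\varepsilon$. The intensity of $N$ is at most $\bar\lambda Y$. The probability that an event occurs while $Y\le k$ is therefore at most
\[
\bar\lambda k\int_0^\tau\Pr\{Y(s)\le k\}\,ds=O(n^{-1/b}).
\]
For the other events, put $u=2(b\varepsilon)^{-1}\log n$ and apply (F3) with $f=u1\{Y>k\}/Y$ on $(t,\tau]$. Outside an event of probability at most $e^{u-c\sqrt n}$, we have $Y\ge u$ up to time $\tau-n^{-1/(2b)}$. In that case, since $e^z-1\le2z$ on $[0,1]$ and $e^{u/k}\le n^{1/(4b)}$,
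\[
\int_t^\tau(e^f-1)\bar\lambda Y\,ds\le2u\bar\lambda(\tau-t)+\bar\lambda ue^{u/k}n^{-1/(2b)}\le\frac{u\varepsilon}2+o(1).
\]
Markov's inequality now gives
\[
\Pr\Big\{\int_t^\tau f\,dN>u\varepsilon\Big\}\le e^{-u\varepsilon/2+o(1)}+e^{u-c\sqrt n}=O(n^{-1/b}),
\]
which proves \eqref{eq:NA}.

By \eqref{eq:NA} and (F2), outside an event of probability $O(n^{-1/b})$ the three Nelson--Aalen measures of $(t,\tau]$ are at most $\varepsilon$, and the empirical laws are as close to $L_0,L_1$ as we wish. Fix such data. By (F1), the distribution function of $W_j$ is within $3\varepsilon$ of $P_j$ on $[0,\tau]$. By Lemma \ref{lem:perm}, Markov's inequality, (F1) and (F2), those of $W_0^*$ and $W_1^*$ are both within $3\sqrt\varepsilon$ of $\bar P$ on $[0,\tau]$, with conditional probability at least $1-2\sqrt\varepsilon-o(1)$.

Let $v=\|\Phi(P_0^{(0)})-\Phi(P_1^{(0)})\|^2>0$. For small $\varepsilon$ and large $n$, we get $V_n>v/2$ and $\Pr^*(V_n^*\ge v/2)\le a$. The test then rejects. \qed

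\subsection{Proof of Theorem \ref{thm:infinite}(i)}

Fix $\varepsilon\in(0,1)$. Choose $s<t<t'$ such that $L_j(X\le s)\ge1-\varepsilon$ for both $j$, $Q(s)>0$, $P_1(t)>P_1(s)$ and $Q(t')>Q(t)$. Let
\[
R_0=L_0\big(\cdot\mid\{X\le s\}\cup\{t<X\le t',\ \delta=0\}\big),\qquad
R_1=L_1\big(\cdot\mid\{X\le s\}\cup\{s<X\le t,\ \delta=1\}\big).
\]
Both dominate a positive multiple of $Q$ on $[0,s]\times\{0\}$, so $R_0\wedge R_1\ne0$. For $M>t'$, choose $M'$ such that $O_1=L_1(\cdot\mid M<X\le M',\ \delta=1)$ is defined. We use Lemma \ref{lem:transfer} with $r=1$. Recall that $\|\Phi(x)\|=x^{\alpha/2}$. The statements about (A) and (B) below hold with probability tending to one, and their constants do not depend on $M$.

In (B), group $1$ has at least $cn$ observations after $s$, all of them events. They have equal weights, so the planted subject has weight $O(1/n)$. Thus $\sqrt{V_n}\le2(t')^{\alpha/2}+1$, and $U_n\le V_n$.

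In (A), each group has at least $cn$ events in $[0,t]$ and at least $cn$ censored times in $(t,t']$. The planted subject, at some $z>M$ in group $j$, is the only event after $t$. Its weight is $\omega=\hat S_j(t)$. We have $\omega\ge c$ by \eqref{eq:product}, and $\omega\le1-c$ because each event has weight at least $1/n_j$. Hence
\[
\sqrt{V_n}\ge cM^{\alpha/2}-2(t')^{\alpha/2}.
\]
All other atoms of $\hat P_0,\hat P_1$ are $O(1/n)$, so $q_j=\omega^2+O(1/n)$ and $q_{1-j}=O(1/n)$. By \eqref{eq:U}, up to errors that vanish as $M$ and $n$ grow, $z^{-\alpha}U_n$ equals
\[
\omega^2-\frac{\omega^2}{1-\omega^2}\,\omega(1-\omega)=\frac{\omega^2}{1+\omega}\ge c.
\]
For a large fixed $M$, both statistics therefore exceed $x=(2(t')^{\alpha/2}+1)^2$ in (A).

Since $ae<1$, the lemma gives $\Pr_B(\text{accept})\ge c$. As $L_j\ge(1-\varepsilon)R_j$ and $L_1$ dominates a fixed positive multiple of $O_1$, we conclude that $\beta_n\ge c(1-\varepsilon)^n$ for large $n$. Now let $\varepsilon\downarrow0$. \qed

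\subsection{Proof of Theorem \ref{thm:infinite}(ii)}\label{app:exp}

Put $m=n^\kappa$. Define $t_1<t_0$ by $ne^{-(\lambda_j+\gamma)t_j}=m$, and let $\eta_j=e^{-\lambda_jt_j}$. The choice of $\kappa$ gives
\[
\eta_0=m^{-\alpha/2},\qquad\eta_1=o(\eta_0),\qquad t_0=O(\log n).
\]

\medskip\noindent\emph{Step 1: a typical event.}
Let $\cG$ be the event that, for $j=0,1$,
\begin{align}
&Y_j(t)\ge cne^{-(\lambda_j+\gamma)t}\quad(t\le t_j),\qquad Y(t_0)\le2m,\label{eq:G1}\\
&\hat S_j(t)\le e^{1-\lambda_jt}\quad(t\le t_j),\qquad \hat S(t)\le e^{1-\lambda_0t},\quad\hat G(t)\le e^{1-\gamma t}\quad(t\le t_0).\label{eq:G2}
\end{align}
It depends only on the data up to time $t_0$. We claim that $\Pr(\cG^c)\le e^{-cm}$ for large $n$.

For \eqref{eq:G1}, apply binomial tail bounds at the times $t_j,t_j-1,\dots$ and use monotonicity. Each bound in \eqref{eq:G2} concerns a counting process with intensity at least $\lambda Y$, where $Y$ is its risk set and $\lambda$ is the rate in that bound. Under \eqref{eq:G1}, $\lambda\int ds/Y\le C/m$ over the relevant range. Apply (F3) with $f=-u1\{Y>0\}/Y$ and $u=m/C$. Since $1-e^{-z}\ge z-z^2/2$, the supermartingale is at least
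\[
\exp\{u(\lambda t-\hat\Lambda(t))-u/2\}
\]
on that range. By the maximal inequality, the probability that \eqref{eq:G1} holds and $\hat\Lambda(t)<\lambda t-1$ somewhere in the range is at most $e^{-u/2}$. As $\hat S\le e^{-\hat\Lambda}$, the claim follows.

Let $\psi(B)=e\int_B^\infty x^{\alpha/2}dP_0(x)$. If a measure $W$ on $[0,z]$ satisfies $W(t,\infty)\le e(e^{-\lambda_0t}+\eta)$ for all $t$, then
\begin{equation}\label{eq:tail}
\int_{(B,\infty)}x^{\alpha/2}dW=\int_0^zW(t\vee B,\infty)\,d(t^{\alpha/2})\le\psi(B)+e\eta z^{\alpha/2}.
\end{equation}
On $\cG$ this applies to $W_j$ with $\eta=\eta_j$. By Lemma \ref{lem:perm}, it also applies to the mean measure $E^*W_j^*$ with $\eta=\eta_0$.

\medskip\noindent\emph{Step 2: upper bound on $\beta_n$.}
Let $\varepsilon=\|\Phi(P_0)-\Phi(P_1)\|/20$. Choose $B$ large and $\zeta$ small, so that $\psi(B)+e\zeta^{\alpha/2}\le a\varepsilon/4$. Suppose that the distribution function of a subprobability measure $W$ is close enough on $[0,B]$ to some $P\in\{P_0,P_1,\bar P\}$, and that $\int_{(B,\infty)}x^{\alpha/2}dW\le\varepsilon$. Then $\|\Phi(W)-\Phi(P)\|\le2\varepsilon$ and $1-|W|\le2e^{-\lambda_0B}$. If $B$ was chosen large enough, it follows that
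\begin{equation}\label{eq:stable}
\|\Phi(W/|W|)-\Phi(P)\|\le3\varepsilon .
\end{equation}

Outside an event of probability at most $e^{-cm}$, the event $\cG$ holds, all observations are at most $\zeta m$, and the empirical laws are as close to $L_0,L_1$ as we wish. For such data, (F1), \eqref{eq:tail} and \eqref{eq:stable} give $\sqrt{V_n}\ge14\varepsilon$. By \eqref{eq:tail}, Markov's inequality, (F1) and (F2), both $W_j^*$ satisfy \eqref{eq:stable} with $P=\bar P$, with conditional probability at least $1-a/2-o(1)$. In that case $\sqrt{V_n^*}\le6\varepsilon$. The test therefore rejects, and $\beta_n\le e^{-cm}$.

Without censoring, the tail integrals of $W_j$ and $E^*W_j^*$ are sample means of variables with exponential moments. The same argument, with Cram\'er's bound in place of \eqref{eq:tail}, then gives $\beta_n\le e^{-cn}$.

\medskip\noindent\emph{Step 3: lower bound on $\beta_n$.}
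The event $\cG\cap\{Y_1(t_0+)\ge1\}$ has probability at least $e^{-(\lambda_1+\gamma)t_0}-e^{-cm}\ge n^{-C}$. Fix a large constant $M$. Require further that one subject of group $1$ has an event in $[Mm,Mm+1]$, and that all other subjects at risk at $t_0$ are censored by time $t_0+1$. There are at most $2m$ of them. By the lack of memory property, the whole event has probability at least
\[
n^{-C}c^{2m}e^{-(\lambda_1+\gamma)Mm}\ge e^{-C_Mm}.
\]
We show that the test accepts on it.

The measure $W_0$ is carried by $[0,t_0]$, and $\eta_1m^{\alpha/2}\to0$. Also $|W_j|\ge1-e\eta_j\to1$. So \eqref{eq:tail} gives $\sqrt{V_n}\le2\psi(0)+o(1)$.

Now relabel the data. With conditional probability tending to one, each group receives at least $cm$ of the subjects at risk after $t_0$. By Lemma \ref{lem:perm}, \eqref{eq:tail} and Markov's inequality, there is $C_1$, not depending on $M$, such that with conditional probability greater than $a$ both groups satisfy
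\[
Y_j^*(t_0+)\ge cm,\qquad\hat G_j^*(t_0)\le C_1e^{-\gamma t_0},\qquad\hat S_j^*(t_0)\le\tfrac12,\qquad\int_{[0,t_0]}x^{\alpha/2}dW_j^*\le C_1 .
\]
By \eqref{eq:product}, the last subject then has weight
\[
\hat S_j^*(t_0)\ge\frac{cme^{\gamma t_0}}{C_1n}=\frac{c\,\eta_0}{C_1}
\]
in its group $j$. Hence $\sqrt{V_n^*}\ge cM^{\alpha/2}/C_1-3C_1$, which exceeds $\sqrt{V_n}$ if $M$ is large. The $p$-value is then greater than $a$, and $\beta_n\ge e^{-C_Mm}$. \qed

\section{Optimal exponents and the cost of unequal censoring}

\subsection{Divergences in terms of hazards}

Let $\ell(p,q)=p\log(p/q)-p+q\ge0$. This function is homogeneous of degree one, so $\ell(dA,dB)$ is defined for measures by using any dominating measure.

\begin{lemma}\label{lem:kl}
Let $R$ be an atomless probability law with hazards $A^d$, and put $y(t)=R(X\ge t)$. Let $\nu$ have hazards $B^d$. Then
\begin{equation}\label{eq:kl}
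\KL(R\|\nu)=\sum_{d=0}^1\int y\,\ell(dA^d,dB^d).
\end{equation}
For an atomless pair $(R_0,R_1)$ with hazards $A_j^d$, and any hazard $B$,
\begin{equation}\label{eq:var}
\int_{\delta=d}\kl(v\|w)\,d\bar R\le\sum_j\pi_j\int y_j\,\ell(dA_j^d,dB),
\end{equation}
with equality when $B$ is the hazard $\bar A^d$ of $\bar R$. In particular, $D^=(R)=\sum_j\pi_j\KL(R_j\|\bar R)$.
\end{lemma}

\begin{proof}
Write $A=A^0+A^1$ and $B=B^0+B^1$. Stop the observation at a time $u$ with $y(u)>0$. If $B(u)=\infty$, or if some $A^d$ is not absolutely continuous with respect to $B^d$ on $[0,u]$, both sides of \eqref{eq:kl} are infinite. Otherwise the log likelihood ratio of the stopped observation is
\[
1\{X\le u\}\log\frac{dA^\delta}{dB^\delta}(X)+(B-A)(X\wedge u).
\]
By Fubini's theorem, its mean under $R$ is $\sum_d\int_0^uy\,\ell(dA^d,dB^d)$. Let $u$ increase to the right end of the support of $R$. Monotone convergence of the divergence along increasing $\sigma$-fields gives \eqref{eq:kl}.

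For \eqref{eq:var}, let $p_j$ and $q$ be densities of $A_j^d$ and $B$. The sum $\sum_j\pi_jy_j\ell(p_j,q)$ is minimized at $q=(1-w)p_0+wp_1$, which is the density of $\bar A^d$. At this point $wp_1/q=v$ and $(1-w)p_0/q=1-v$. The minimum is therefore $(\pi_0y_0+\pi_1y_1)\,q\,\kl(v\|w)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:index}}

We treat $H_0$ and indicate the changes for $H_0^=$. Any pair with $H(R)<\infty$ is atomless.

\medskip\noindent\emph{Converse.}
Let $s>I(\theta)$. Choose $s'<s$ and $R$ with $D(R)\le(1-\theta)s'$ and $H(R)\le\theta s'$. Let $\nu_j$ have event hazard $\bar A^1$ and censoring hazard $A_j^0$. (For $H_0^=$, take $\nu_j=\bar R$.) By Lemma \ref{lem:kl}, $\sum_j\pi_j\KL(R_j\|\nu_j)=D(R)$.

Consider tests with the level in \eqref{eq:attain}. If $\theta=1$, then $\nu_j=R_j$, and \eqref{eq:level} gives $\Pr_R(\text{reject})\le a$. If $\theta<1$, the law of large numbers for the log likelihood ratio and \eqref{eq:level} give, for small $\varepsilon>0$,
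\[
\Pr\nolimits_R(\text{reject})\le e^{n(D(R)+\varepsilon)}ae^{-(1-\theta)sn}+o(1)\to0 .
\]
In both cases a second change of measure, from $R$ to $(L_0,L_1)$, yields
\[
\beta_n\ge e^{-n(H(R)+\varepsilon)}(1-a-o(1)).
\]
For small $\varepsilon$ this eventually exceeds $e^{-\theta sn}$.

\medskip\noindent\emph{Level of the benchmark test.}
Reveal the exits in time order. Given the past, the chance that the next exit has time $t$, type $d$ and group $j$ is proportional to $Y_j(t)$ times the hazard of type $d$ in group $j$, with a factor that does not depend on $j$. Under $H_0$, given its time, an event therefore belongs to group $1$ with probability $\hat w(t)$. Under $H_0^=$ the same holds for a censoring. Each factor of $M_{h_k}$ thus has conditional mean one, and Markov's inequality gives the level.

\medskip\noindent\emph{Its type II error.}
Define
\[
J_h(R)=\pi_1\int h\,dR_1-\int\log(1-w+we^h)\,d\bar R=\int\{vh-\log(1-w+we^h)\}\,d\bar R .
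\]
Then $n^{-1}\log M_h$ is $J_h$ at the empirical pair $\hat R$, with $n_j/n$ in place of $\pi_j$. We need two properties.

First, $\sup_kJ_{h_k}(R)=D(R)$. Indeed, $\sup_z\{vz-\log(1-w+we^z)\}=\kl(v\|w)$. Maximizing pointwise over $|z|\le C$ and letting $C\to\infty$ shows that the supremum over bounded measurable $h$ vanishing on $\{\delta=0\}$ is $D(R)$. The $h_k$ are dense among these functions in $L^1(\bar R)$, and $h\mapsto J_h(R)$ is $1$-Lipschitz in that norm. With the list for $H_0^=$, the supremum is $D^=(R)$.

Second, for bounded continuous $h$, the functional $J_h$ is jointly continuous in the weights $\pi_j$ and in $R$, for the weak topology, at every atomless pair. Weak convergence to such a pair makes each $y_j$ converge uniformly. Hence $w$ converges uniformly to a continuous limit on any $[0,t]$ with $\bar R(X>t)>0$. The mass beyond $t$ can be made arbitrarily small, and the logarithm is bounded by $\|h\|_\infty$.

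Now take $s<s'<I(\theta)$. The set $\{H\le\theta s'\}$ is weakly compact, and $D>(1-\theta)s'$ on it. By the two properties and compactness, there are an open set $\mathcal O$ containing it, an integer $k_0$ and $\varepsilon>0$ such that $\max_{k\le k_0}J_{h_k}>(1-\theta)s+\varepsilon$ on $\mathcal O$, for all weights close to $(\pi_0,\pi_1)$. For large $n$ the test rejects whenever $\hat R\in\mathcal O$.

Sanov's theorem for two independent samples states that $\limsup n^{-1}\log\Pr(\hat R\in\mathcal F)\le-\inf_{\mathcal F}H$ for weakly closed $\mathcal F$; see \cite{DZ,Zhu}. With $\mathcal F=\mathcal O^c$ we obtain $\limsup n^{-1}\log\beta_n\le-\theta s'<-\theta s$.

Finally, if $P_0$ and $P_1$ differ where both groups are at risk, then $D(L_0,L_1)>0$. By the two properties, $D$ is bounded away from zero near $(L_0,L_1)$. Pinsker's inequality then gives $I^=(\theta)\ge I(\theta)>0$. \qed

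\subsection{Proof of Theorem \ref{thm:price}}

Since $D\le D^=$, we have $I\le I^=$. Let $\Gamma=-\log(1-Q)$ be the common censoring hazard of the alternative. For a pair with $H(R)<\infty$, use \eqref{eq:kl} to write
\[
\KL(R_j\|L_j)=e_j+g_j,\qquad g_j=\int y_j\,\ell(dA_j^0,d\Gamma),
\]
where $e_j\ge0$ is the term for events.

\medskip\noindent\emph{The inequality in (i).}
Suppose that $D(R)=0$. On the interval where $y_0y_1>0$, both groups then have event hazard $\bar A^1$. Let $R'$ have event hazard $\bar A^1$ and censoring hazard $A'=\max(A_0^0,A_1^0)$ on this interval. Then $R'(X\ge t)=\min(y_0(t),y_1(t))$, which tends to zero at the right end. So $R'$ is a probability law.

For continuous $f$ of bounded variation, $d(f^+)=1\{f>0\}\,df$. Hence
\[
dA'=1\{A_0^0>A_1^0\}\,dA_0^0+1\{A_0^0\le A_1^0\}\,dA_1^0 .
\]
In formula \eqref{eq:kl} for $\KL(R'\|L_j)$, the censoring term is therefore at most $g_0+g_1$, and the event term is at most $e_j$. The pair $(R',R')$ has $D^==0$ and
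\[
H(R',R')\le\pi_0e_0+\pi_1e_1+g_0+g_1\le\frac{H(R)}{\min(\pi_0,\pi_1)} .
\]
Taking the infimum over $R$ proves the inequality.

\medskip\noindent\emph{The inequality in (ii).}
Apply \eqref{eq:var} with $d=0$ and $B=\Gamma$. This gives
\[
D^=(R)\le D(R)+\pi_0g_0+\pi_1g_1\le D(R)+H(R).
\]
If $D(R)\le(1-\theta)s$ and $H(R)\le\theta s$, then $D^=(R)\le s$, and so $I^=(\theta)\le s/(1-\theta)$.

\medskip\noindent\emph{Sharpness.}
Label the groups so that $\pi_0\le\pi_1$, and take the alternative of Table \ref{tab:ex}. Let $O$ be uniform on $[1,2]\times\{0\}$. The pair $(O,L_1)$ has $H=\pi_0\theta$. Applying \eqref{eq:var} with $d=1$ and $B=-\log(1-P_1)$ shows that it has $D\le\pi_0(1-\theta)$. Thus $I(\theta)\le\pi_0$.

Let $\theta=1$. A pair with $D^==0$ and $H<\infty$ has $R_0=R_1$, and this law is carried by $[1,2]\times\{0\}$. That set has mass $1/e$ under each $L_j$. Hence $H\ge1$, with equality at $(O,O)$. So $I^=(1)=1$ and $I(1)=\pi_0$.

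Now fix $\theta<1$ and let $\pi_0\to0$. The set $\mathcal A=([1,2]\times\{0\})\cup([3,4]\times\{1\})$ carries $L_0$, and $L_1(\mathcal A)=1/e$. Suppose that $D^=(R)\le(1-\theta)s$ and $H(R)\le\theta s$ for some $s\le\pi_0/(1-\theta)$. Then $R_0(\mathcal A)=1$, and Pinsker's inequality gives $\bar R(\mathcal A)\le e^{-1}+O(\sqrt{\pi_0})$. Therefore
\[
(1-\theta)s\ge\pi_0\KL(R_0\|\bar R)\ge-\pi_0\log\bar R(\mathcal A)\ge\pi_0\big(1-O(\sqrt{\pi_0})\big).
\]
It follows that $I^=(\theta)\ge\pi_0(1-o(1))/(1-\theta)$, and so $I(\theta)/I^=(\theta)\to1-\theta$.

\medskip\noindent\emph{Part (iii).}
The infimum defining $I^=(1)$ is attained when $R_0=R_1$ has density proportional to $(dL_0)^{\pi_0}(dL_1)^{\pi_1}$. With $\lambda_g=\lambda_0^{\pi_0}\lambda_1^{\pi_1}$, this law has the constant event and censoring rates
\[
\mu=\lambda_g\,\frac{\pi_0\lambda_0+\pi_1\lambda_1+\gamma}{\lambda_g+\gamma},\qquad\xi=\frac{\gamma\mu}{\lambda_g}.
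\]
Keep the event rate $\mu$ and give group $j$ the censoring rate $\xi_j$. Then $D=0$, and \eqref{eq:kl} gives
\[
\KL(R_j\|L_j)=\frac{\ell(\mu,\lambda_j)+\ell(\xi_j,\gamma)}{\mu+\xi_j},\qquad
\frac{\partial\,\KL(R_j\|L_j)}{\partial\xi_j}=\frac{\log(\xi_j/\gamma)-\KL(R_j\|L_j)}{\mu+\xi_j}.
\]
If $I(1)=I^=(1)$, both derivatives vanish at $\xi_0=\xi_1=\xi$. This forces $\ell(\mu,\lambda_0)=\ell(\mu,\lambda_1)$, that is, $\mu=(\lambda_1-\lambda_0)/\log(\lambda_1/\lambda_0)$. Since $\pi_0\lambda_0+\pi_1\lambda_1>\lambda_g$, the rate $\mu$ is strictly decreasing in $\gamma$. The equation thus holds for at most one $\gamma$. \qed

\end{appendices}

\end{document}
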